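# Calibrated Fairness in Performative Prediction: When the Impossibility Can Be Escaped, and at What Price

Claude

*Autonomous unpublished manuscript*

## Abstract

An imperfect risk score cannot be calibrated and have equal error rates in groups with different base rates. When predictions are performative, base rates can be steered, and recent work designs incentives that equalize them. We ask whether a forecaster can do this while remaining truthful, with a calibrated score as the only instrument. For scores that influence the outcomes they predict, we give an exact answer. The impossibility theorem survives if the effect of the score is affine, and it fails near every population of full support otherwise. Two given groups admit a fair calibrated score if and only if they exhibit a form of Simpson's paradox. Removing a disparity of size $\varepsilon$ is impossible, costs accuracy of order $\varepsilon$, or costs accuracy of order $\varepsilon^2$, depending on how responsiveness varies across individuals. In the last case we find the sharp constant and show that the advantaged group's scores need not change.

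## 1 Introduction

Risk scores in hiring, lending and education are expected to be *calibrated*: among people with score $s$, a fraction $s$ should succeed. They are also expected to satisfy *separation*: people with the same outcome should have the same score distribution in every group. These requirements conflict unless prediction is perfect or base rates are equal [5, 15].

Somerstep, Ritov and Sun [22] observed that in performative settings the second exception can be made a policy goal. They constructed classifiers whose incentives equalize base rates, after which the conflicting criteria hold together. Penn and Patty [18] reach the same goal by giving each group its own stakes. In both constructions, the reward that people respond to is chosen freely and need not be a correct forecast.

This leaves the original setting of [15] open. If people respond to the risk score itself, the policymaker cannot raise a group's base rate by inflating its scores, because inflated scores are miscalibrated. Nor can the scores be recalibrated afterwards, because that changes the response. Can an honest forecast remove a disparity? Our contributions are the following.

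1. **A classification of performative effects.** The impossibility theorem remains true exactly when the probability of success has the form $b(s)+c(s)\ell(x)$ in the score $s$ and features $x$. For every other effect, any number of sufficiently similar groups admit an exactly fair calibrated score (Theorems 3.2 and 3.5).
2. **An exact criterion for two arbitrary groups.** A fair calibrated score exists if and only if the groups can be cut into strata of matching sizes so that the disadvantaged group is behind in none of them (Theorem 3.7). We also bound sharply the gap that can be closed (Theorem 3.3).
3. **The price of fairness.** If equally risky individuals differ in responsiveness, a calibrated score can realize every small smooth change of the risk distribution exactly (Theorem 3.9). The optimal accuracy loss is then quadratic in the disparity, with an explicit constant. Without this variation it is linear or infinite (Theorem 3.10).
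4. **Two extensions.** We find the exact feasibility frontier for Gaussian workers who invest before being scored (Theorem 3.12). We also determine how much the policymaker must know about the distribution map (Theorem 4.1).

The mechanism is simple. Calibration lets a forecaster overrate some people and underrate others who receive the same score. The errors must cancel, but their *effects* need not.

### 1.1 Related Work

The closest works are [22] and [18]. Both study binary decisions without a calibration constraint. The feasibility theorem of [22] treats two Gaussian groups with one form of disparity, and it does not quantify the loss of accuracy. Earlier, Jung et al. [12] showed that equal error rates can be optimal when base rates are endogenous, and Mishler and Dalmasso [17] showed that deployment can destroy fairness that held in training. Elzayn and Goldin [9] give a quantitative form of the static impossibility theorem.

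Performative prediction was formalized in [20]. We use the outcome-performative model of Kim and Perdomo [14], with real-valued randomized forecasts as in Perdomo [19]. The latter shows that calibration alone is always attainable. Our question is which score distributions it allows.

Mathematically, performative calibration is the obedience constraint of Bayesian persuasion [13, 21] with a nonlinear receiver, studied in depth by Kolotilin, Corrao and Wolitzky [16]. From this literature we take the view of a score as a splitting of a population, and the idea that pooling can move the average response. It optimizes an objective for one population, whereas we must match entire distributions across several. The distinction behind Definition 3.1 parallels that between independence and betweenness in decision theory [8]. Our price formula is a counterpart of the Wasserstein formula for demographic parity in static regression [6]. Section 3.4 uses the covariance geometry of rating design [1, 11]. Section 4 applies Blackwell approachability [3], which was brought to fair learning in [7].

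## 2 Calibrated scores in performative prediction

There are groups $g=1,\dots,k$ with proportions $\lambda_g>0$. In group $g$, the features $X$ have law $P_g$ on a compact metric space $\mathcal X$. We call any law on $\mathcal X$ a *population*. A *score* $S\in[0,1]$ is a possibly randomized function of $X$ and the group $G$. After the score is issued, the outcome is drawn as

$$Y\mid X,S,G\sim \mathrm{Ber}[\eta(X,S)].$$

We write $V(x,s)=\eta(x,s)-s$ for the error of the forecast $s$ on individual $x$.

**Assumption 2.1.** The function $\eta:\mathcal X\times[0,1]\to(0,1)$ is continuous, and there are constants $0<m_-\le m_+$ with

$$m_-(s'-s)\le V(x,s)-V(x,s')\le m_+(s'-s)\qquad\text{for all }x\text{ and }s<s'.$$

Thus forecasts may be self-fulfilling with slope below one, or self-defeating. The static setting has $m_-=m_+=1$.

**Example 2.2 (Labor market).** A worker $x=(\theta,z)$ has skill $\theta$ and responsiveness $z>0$. The firm's assessment $s$ sets the worker's piece rate. The worker then chooses effort $a$ to maximize $sa-a^2/(2z)$, and is productive with probability $\sigma(\theta+a)$ for an increasing link $\sigma$. Hence $\eta(x,s)=\sigma(\theta+zs)$, and Assumption 2.1 holds if $\sup z\sigma'<1$. Groups may differ in both skills and costs.

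Every population $Q$ has a unique **self-confirming rate** $T(Q)$, defined by $\int V(x,T(Q))\,dQ(x)=0$. It is the only constant forecast that comes true on $Q$. In the static setting it is the base rate. Assumption 2.1 gives

$$|T(Q')-T(Q)|\le \frac1{m_-}\Big|\int V(x,T(Q))\,dQ'(x)\Big|,\tag{2.1}$$

so $T$ is weakly continuous. An individual's own self-confirming rate is $t(x)=T(\delta_x)$. We assume that $t$ is not constant, and write $J=(t_0,t_1)$ with $t_0=\min t$ and $t_1=\max t$.

### 2.1 Fairness and accuracy

**Definition 2.3.** A score is

- **calibrated** if $\mathbb E[Y\mid S,G]=S$, that is, $\mathbb E[V(X,S)\mid S,G]=0$;
- **fair** if $(S,Y)$ is independent of $G$;
- **balanced** if $\mathbb E[S\mid Y=y,G=g]$ does not depend on $g$, for $y=0,1$.

Fairness is the version for scores of equal treatment together with equal responses in [22]. It gives equal base rates, and it gives demographic parity, separation and sufficiency for every decision based on $S$ alone. Balance is the weaker condition used in [15].

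**Proposition 2.4.** *For a calibrated score, fairness, separation and demographic parity are equivalent. A calibrated score is balanced if and only if its first two moments are the same in all groups.*

Let $\mathcal L(Q)$ be the set of laws of calibrated scores on a population $Q$. A fair calibrated score exists exactly when the sets $\mathcal L(P_g)$ intersect. Calibration says that $S=T(\mathrm{law}(X\mid S,G))$, so calibrated scores take values in $\bar J$.

We measure inaccuracy by the **loss** $L(S)=\mathbb E[V(X,S)^2]$. This is the excess squared error of $S$ over the best predictor, given $(X,S)$, of the outcomes that $S$ induces. It vanishes only for $S=t(X)$.

## 3 Feasibility of fair calibrated scores

### 3.1 Impossibility Results

We first identify effects under which performativity is of no help.

**Definition 3.1.** The effect $\eta$ is **affine** if $\eta(x,s)=b(s)+c(s)\ell(x)$ on $\mathcal X\times\bar J$, for some functions $b,c$ and a continuous function $\ell$.

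This class contains the static setting, and additive or multiplicative effects common to all individuals. The function $c$ never vanishes (Appendix A.2), and we put $h_*(s)=(s-b(s))/c(s)$.

**Theorem 3.2.** *If $\eta$ is affine, a fair calibrated score exists if and only if $T(P_1)=\dots=T(P_k)$. If these rates differ, no score with values in $\bar J$ is fair, calibrated or not.*

For general effects a quantitative impossibility remains. Write $\mathrm{odds}(u)=u/(1-u)$.

**Theorem 3.3.** *If a calibrated score gives groups $A$ and $D$ equal base rates, then*

$$\frac{\mathrm{odds}(T(P_A))}{\mathrm{odds}(T(P_D))}\le\Big(\frac{m_+}{m_-}\Big)^2 .$$

*For all $0<m_-\le m_+\le1$ the constant is optimal, even for fair scores.*

The bound depends on the *variation* in responsiveness. When $m_-=m_+$ it forces equal rates, however strong the feedback is.

### 3.2 Feasibility for All Other Effects

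The next example shows that an honest forecast can erase a disadvantage present in every individual at every score.

**Example 3.4.** Each group has four equally common types. Unresponsive types have $\eta=b$. Responsive types have $\eta=b+(\tilde s-0.5)/2$, where $\tilde s$ is $s$ clipped to $[0.3,0.7]$. The level $b$ is $0.825$ or $0.225$ in group $A$, and $0.775$ or $0.175$ in group $D$. Each member of $D$ is therefore five points behind their counterpart in $A$. Issue the score $0.7$ with the following probabilities, and $0.3$ otherwise.

| Group | High, responsive | High, unresponsive | Low, responsive | Low, unresponsive |
|---|---|---|---|---|
| $A$ | 1/2 | 1 | 0 | 1/2 |
| $D$ | 1 | 1/2 | 1/2 | 0 |

Half of each group receives each score, and all four cells are calibrated. For instance, the high cell of $D$ succeeds at rate $0.875/2+0.775/4+0.275/4=0.7$. So the score is fair.

Affine effects are the only ones that rule out such an escape.

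**Theorem 3.5.** *Suppose $\eta$ is not affine, and let $P$ have full support. There are a weak neighborhood $\mathcal U$ of $P$ and a law $\mu$ with exactly two atoms such that $\mu\in\mathcal L(Q)$ for every $Q\in\mathcal U$. Hence any number of groups with populations in $\mathcal U$ admit a fair calibrated score. This remains true if each group has its own continuous effect, sufficiently close to $\eta$ in the uniform norm.*

The rate $T$ is not constant on any neighborhood of $P$. The conclusion of Theorem 3.2 therefore holds for all populations if and only if $\eta$ is affine. For the original balance conditions of [15], the exceptional class is smaller still.

**Proposition 3.6.** *Let $\eta$ be affine. If $h_*$ is a polynomial of degree at most two, a balanced calibrated score exists only when the rates $T(P_g)$ are equal. Otherwise every population of full support has a weak neighborhood in which any groups admit a balanced calibrated score.*

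We now consider two groups that need not be close. A **matched stratification** is a random variable $I$, jointly distributed with $(X,G)$, that is independent of $G$. Each stratum thus holds the same fraction of both groups. Let $Q_{g,i}$ be the law of $X$ given $G=g$ and $I=i$.

**Theorem 3.7 (Simpson criterion).** *Suppose $T(P_A)>T(P_D)$. The following are equivalent.*

1. *A fair calibrated score exists.*
2. *Some matched stratification has $T(Q_{D,i})\ge T(Q_{A,i})$ for almost every $i$.*
3. *For every continuous nondecreasing $h$,*
$$\max_{\mu\in\mathcal L(P_D)}\int h\,d\mu\ \ge\ \min_{\mu\in\mathcal L(P_A)}\int h\,d\mu .$$

*Given a stratification as in (2), the score can be taken to be a randomized function of $I$ alone. In particular, it is group-blind if $I$ is.*

Condition (2) is Simpson's paradox, with ties allowed: $D$ is behind overall but in no stratum. Ordinary averages cannot behave this way on matched strata, which is the static impossibility theorem. Condition (3) says that the only obstruction is a single monotone statistic on which $A$ stays ahead under all calibrated scores.

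### 3.3 The Price of Fairness

The two-valued scores of Theorem 3.5 discard most of the information in $X$. We now ask how much must be discarded. We use the individual rate $t$ as a coordinate. A function is *smooth* if it has derivatives of all orders in $t$ and $s$ that are continuous in all variables.

**Assumption 3.8.**

1. $\mathcal X=\bar J\times\mathcal Z$ with $\mathcal Z$ compact, the individual $(t,z)$ has rate $t$, and $\eta$ is smooth.
2. $P(dt,dz)=p(t,z)\,dt\,\nu(dz)$, where $p>0$ is smooth and $\nu$ is a probability measure of full support.

Let $\bar p$ and $F$ be the density and distribution function of $t$ under $P$. Define the **multiplier** of an individual, and its conditional moments under $P$, by

$$r(x)=\frac1{1-\partial_s\eta(x,t(x))},\qquad \bar r(s)=\mathbb E[r\mid t=s],\qquad v(s)=\mathrm{Var}(r\mid t=s).$$

For a smooth $\psi$ with $\int\psi\,dP=0$, put $\Psi(s)=\int_{\{t\le s\}}\psi\,dP$. Under the population $(1+\varepsilon\psi)P$, the rate $t$ has distribution function $F+\varepsilon\Psi$.

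**Theorem 3.9 (Steering with calibrated scores).** *Suppose Assumption 3.8 holds and $v>0$ on $\bar J$. Let $\Phi$ be any smooth function vanishing at $t_0$ and $t_1$. For all small $\varepsilon>0$, the population $(1+\varepsilon\psi)P$ has a calibrated score with distribution function exactly $F+\varepsilon\Phi$. The infimum of the loss over such scores is*

$$\varepsilon^2\int_{J}\frac{(\Phi-\Psi)^2}{\bar p\,v}\,ds+o(\varepsilon^2).$$

In the static setting, the law of a calibrated score must be a mean-preserving contraction of the law of $t$ [2]. Here that constraint disappears locally: the law can be moved in every smooth direction. To raise a group, the near-optimal scores overrate people with above-average multipliers and underrate the others.

Now let the groups be $P_g=(1+\varepsilon\psi_g)P$, where the $\psi_g$ are smooth, have mean zero, and satisfy $\sum_g\lambda_g\psi_g=0$. Assume that some $\Psi_g$ is nonzero, since otherwise $S=t$ is already fair. Let $\Pi(\varepsilon)$ be the infimum of the loss over fair calibrated scores, with $\inf\emptyset=\infty$.

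**Theorem 3.10.** *Under Assumption 3.8, the following hold as $\varepsilon\downarrow0$.*

1. *If $\eta$ is affine, then $\Pi(\varepsilon)=\infty$ whenever the rates $T(P_g)$ differ.*
2. *If $\eta$ is not affine and $v\equiv0$, then $\Pi(\varepsilon)/\varepsilon$ converges to a positive finite limit.*
3. *If $v>0$ on $\bar J$, then*
$$\Pi(\varepsilon)=\varepsilon^2\sum_g\lambda_g\int_J\frac{\Psi_g^2}{\bar p\,v}\,ds+o(\varepsilon^2).$$

All three cases occur in Example 2.2. A linear link with a common $z$ gives case 1. A logistic link with a common $z$ gives case 2. (It is not affine because, for different $s$, the functions $\sigma(\theta+zs)$ are rational in $e^{-\theta}$ with different poles.) With either link, variation of $z$ among workers with the same $t$ gives case 3.

Case 3 also answers a central concern of [22], whether reform must come at the expense of the advantaged group. Give every member of group $A$ the individually correct score $t$, and apply Theorem 3.9 with $\Phi=\Psi_A$ to each other group. The result is exactly fair and calibrated, has loss $O(\varepsilon^2)$, and brings every group to the outcome distribution of $A$.

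### 3.4 Workers Who Invest in Advance

In the labor markets of [22], workers respond to the scoring rule before they are scored. For Gaussian markets the question again has an exact answer.

**Example 3.11.** Before $X$ is realized, a worker in group $g$ chooses an action $a$ to maximize $\mathbb E_aS-\frac12a^\top C_ga$, where $C_g\succ0$. The pair $(X,Y)\in\mathbb R^d\times\mathbb R$ is Gaussian with mean $(x_g+B_ga,\ y_g+b_g^\top a)$ and a covariance that does not depend on $a$. We whiten $X$ within each group and assume $\gamma_g=\mathrm{Cov}(X,Y)\ne0$. We also assume that $\mathrm{Var}(Y)$ is common to all groups, as fairness requires. A score is any real, possibly randomized function of $(X,G)$ that is square integrable at the chosen action.

Put $u_g=B_gC_g^{-1}b_g$, and let $\omega_g$ be the distance from $u_g$ to the line spanned by $\gamma_g$.

**Theorem 3.12.** *In Example 3.11, a fair calibrated score with variance $q\ge0$ exists if and only if $q\le\min_g|\gamma_g|^2$ and the closed intervals with endpoints*

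$$y_g+q\,\frac{u_g^\top\gamma_g}{|\gamma_g|^2}\ \pm\ \omega_g\sqrt{q\Big(1-\frac q{|\gamma_g|^2}\Big)}$$

*have a common point. Linear scores with added Gaussian noise suffice.*

This covers continuous outcomes with simultaneous disparities in skills, costs and measurement, a case raised in [22]. In the causal model of that paper, the coefficient vector $\beta$ has a manipulable part $\beta_m$ and a nonmanipulable part $\beta_u$, and $C_g=c_gI$. Then $\omega_g=|\beta_m||\beta_u|/(c_g|\beta|)$. If every skill is manipulable, each interval is a single point, however many skills there are. One relevant skill of each kind gives positive width for $0<q<|\beta|^2$.

## 4 An algorithm for unknown distribution maps

The algorithm of [22] needs a correct model of the response. We return to the setting of Section 2, with $\mathcal X$ finite, and show how far this can be relaxed.

An *environment* $e$ specifies a population $P_g$ and an effect $\eta_g$ for each group, satisfying Assumption 2.1 with fixed constants. We take convex combinations of environments in the coordinates $(P_g(x),\,P_g(x)\eta_g(x,\cdot))$. The policymaker knows only a set $\mathcal E$ of environments. In round $n$ it chooses a scoring rule $\kappa_n$, and an adversary then chooses $e_n\in\mathcal E$. One person from each group is drawn and scored, and the outcomes are observed.

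Let $\phi(s)=(1,\mathbf 1_{[0,s]})\in\mathbb R\times L^2[0,1]$. Each round produces the vector

$$Z=\big((Y_g-S_g)\phi(S_g),\ \phi(S_g)-\phi(S_1)\big)_{g\le k}.$$

Write $\bar Z(\kappa,e)$ for its mean and $R_n=Z_1+\dots+Z_n$. A Lipschitz function satisfies $h(s)=\langle(h(0),h'),\phi(s)\rangle$. Hence $\bar Z(\kappa,e)=0$ exactly when $\kappa$ is fair and calibrated in $e$. Likewise, $\sqrt2\,\|R_n\|/n$ bounds the empirical calibration and parity errors for all 1-Lipschitz tests bounded by one.

**Algorithm 1.** Start from $R_0=0$. In round $n$:

1. Deploy a rule $\kappa_n$ that minimizes $\sup_{e\in\mathcal E}\langle R_{n-1},\bar Z(\kappa,e)\rangle$.
2. Observe $Z_n$ and set $R_n=R_{n-1}+Z_n$.

**Theorem 4.1.** *If every environment in the convex hull of $\mathcal E$ admits a fair calibrated score, Algorithm 1 achieves $\mathbb E\|R_n\|/n\le\sqrt{3k/n}$ against every adversary. Otherwise some adversary forces $\liminf_n\mathbb E\|R_n\|/n>0$ for every algorithm.*

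The fair score may differ from one environment to another, and the algorithm never estimates the environment. By Theorem 3.5, the condition holds whenever all groups are known to be near one non-affine model of full support.

## 5 Summary and discussion

For calibrated scores, the conflict between fairness criteria comes from a quantity that no score can change. Affine effects have such a quantity. All other effects let an honest forecaster close small gaps, and Simpson's paradox decides exactly which pairs of groups can be equalized. The cost is governed by the variance of the multiplier among equally risky people. This is a measure of treatment-effect heterogeneity, so randomized scoring experiments can inform it.

The results have limits. The price formula is asymptotic in the disparity, and we have not determined the rate when $v$ vanishes on only part of $\bar J$. Anticipation is treated only in the Gaussian model. Each step of Algorithm 1 is a convex problem, but we claim no running time. Finally, our scores are randomized, generally use the group attribute, and underrate some individuals. Whether that is acceptable in a given application is not settled by statistical criteria.

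## A Proofs of the feasibility results

We write $V_s=V(\cdot,s)$. We use the following minimax theorem [10]. Let $K$ be compact and convex, and let $K'$ be convex. If $f:K\times K'\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_K\sup_{K'}f=\sup_{K'}\min_Kf$.

### A.1 Proof of Proposition 2.4

Within a group let $\pi=\mathbb ES=\mathbb EY$ and $a_y=\mathbb E[S\mid Y=y]$. All three lie in $(0,1)$. Calibration gives

$$a_1=\frac{\mathbb ES^2}{\pi},\qquad a_0=\frac{\pi-\mathbb ES^2}{1-\pi}.$$

Conversely, $\pi=a_0/(1-a_1+a_0)$ and $\mathbb ES^2=\pi a_1$. This proves the statement on balance.

Separation implies balance, hence equal base rates, and together these give fairness. Demographic parity implies fairness because $Y\mid S,G\sim\mathrm{Ber}[S]$. Fairness implies both. ∎

### A.2 Proof of Theorem 3.2

For $s\in\bar J$, the function $V_s$ is nonpositive at a minimizer of $t$ and nonnegative at a maximizer, and it is not zero at both. So $V_s$ is not constant. It follows that $c(s)\neq0$ and $\ell$ is not constant. Evaluating $\eta$ at two points with different values of $\ell$ shows that $b$ and $c$ are continuous.

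Every score with values in $\bar J$ satisfies

$$\mathbb E\Big[\frac{Y-b(S)}{c(S)}\,\Big|\,G=g\Big]=\int\ell\,dP_g.\tag{A.1}$$

For a fair score, the left side does not depend on $g$. Since $V_s=c(s)(\ell-h_*(s))$, the rate $T(P_g)$ is the unique $s\in\bar J$ with $h_*(s)=\int\ell\,dP_g$. The rates are therefore equal. Conversely, a common rate is itself a fair calibrated constant score. ∎

### A.3 Proof of Theorem 3.3

Fix a group with rate $T$, and let $\pi=\mathbb ES$ be the common base rate. We have $\mathbb E[V(X,T)-V(X,S)]=0$. Assumption 2.1 then gives

$$\mathbb E[m_+(S-T)_+-m_-(T-S)_+]\ge0,\qquad \mathbb E[m_+(T-S)_+-m_-(S-T)_+]\ge0.$$

Both integrands are convex in $S$. Bounding each by its chord on $[0,1]$ yields

$$m_+\pi(1-T)\ge m_-(1-\pi)T,\qquad m_+(1-\pi)T\ge m_-\pi(1-T).$$

So $\mathrm{odds}(T)/\mathrm{odds}(\pi)\in[m_-/m_+,\,m_+/m_-]$ in both groups, which proves the bound.

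For sharpness, take types $(t,m)$ with $\eta=mt+(1-m)s$. Let $P_A$ be uniform on $\{(1-\delta,m_+),(\delta,m_-)\}$, and let $P_D$ be uniform on $\{(1-\delta,m_-),(\delta,m_+)\}$. The score $S=t$ is fair and calibrated. Since $T=\mathbb E[mt]/\mathbb E[m]$, the two odds tend to $m_+/m_-$ and $m_-/m_+$ as $\delta\to0$. ∎

### A.4 Proof of Theorem 3.5

For $s\in J$, the function $V_s$ takes both signs. Since $P$ has full support, $\int e^{\theta V_s}V_s\,dP$ changes sign as $\theta$ ranges over $\mathbb R$. So there is a continuous function $d_s>0$ with

$$\int d_sV_s\,dP=0.\tag{A.2}$$

Full support also gives $T_0:=T(P)\in J$, and $V_{T_0}$ is not constant. If every $V_s$ with $s\in J$ lay in $\mathrm{span}\{1,V_{T_0}\}$, the same would hold on $\bar J$ by continuity, and $\eta$ would be affine. We may therefore choose $s_1\in J$ with $1,V_{T_0},V_{s_1}$ linearly independent.

Put $\kappa=\delta d_{s_1}$ and $p_1=\int\kappa\,dP$. Let $s_0$ be the rate of the population $(1-\kappa)P/(1-p_1)$. As $\delta\downarrow0$ we have $s_0\to T_0$. Fix $\delta$ so small that $0<\kappa<1$ and $1,V_{s_0},V_{s_1}$ are linearly independent. In particular $s_0\ne s_1$.

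Let $f=(1,V_{s_1},-V_{s_0})^\top$, and define

$$\Sigma(Q)=\int ff^\top dQ,\qquad E(Q)=\Big(\int\kappa\,dQ-p_1,\ \int\kappa V_{s_1}dQ,\ \int(1-\kappa)V_{s_0}dQ\Big)^{\!\top}.$$

Both are weakly continuous in $Q$. Moreover $E(P)=0$, and $\Sigma(P)$ is invertible by full support. For $Q$ near $P$, the function

$$\kappa_Q=\kappa-f^\top\Sigma(Q)^{-1}E(Q)$$

thus takes values in $(0,1)$. By construction,

$$\int\kappa_Q\,dQ=p_1,\qquad\int\kappa_QV_{s_1}dQ=0,\qquad\int(1-\kappa_Q)V_{s_0}dQ=0.$$

Issue $s_1$ with probability $\kappa_Q(x)$, and $s_0$ otherwise. This score is calibrated, and its law does not depend on $Q$. The last assertion follows because $\Sigma$ and $E$ are jointly continuous in $Q$ and in the effect. ∎

### A.5 Proof of Proposition 3.6

For a calibrated score, (A.1) reads $\mathbb E[h_*(S)\mid G=g]=\int\ell\,dP_g$. If $h_*$ has degree at most two, Proposition 2.4 shows that balance makes these integrals equal. The rates are then equal.

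Otherwise $1,s,s^2,h_*$ are linearly independent on $J$. Choose $s_1,\dots,s_4\in J$ and reals $e_1,\dots,e_4$ with

$$\sum_ie_is_i^j=0\quad(j=0,1,2),\qquad\sum_ie_ih_*(s_i)=1.$$

Using (A.2), put $\kappa_i=\delta d_{s_i}$ with $\sum_i\kappa_i<1$, and $p_i=\int\kappa_i\,dP$. Let the remainder of $P$ have mass $p_0$ and rate $s_0$. Then $\int\kappa_i\ell\,dP=p_ih_*(s_i)$ and $\int\ell\,dP=\sum_{i=0}^4p_ih_*(s_i)$.

For $Q$ near $P$ and $1\le i\le 4$, set $p_i(Q)=p_i+e_i\int\ell\,d(Q-P)$. As in A.4, add to $\kappa_i$ a small element of $\mathrm{span}\{1,\ell\}$ so that

$$\int\kappa_i\,dQ=p_i(Q),\qquad\int\kappa_i\ell\,dQ=p_i(Q)h_*(s_i).$$

The remainder of $Q$ then has mass $p_0$ and $\ell$-integral $p_0h_*(s_0)$. Issuing $s_i$ with probability $\kappa_i$, and $s_0$ otherwise, is therefore calibrated. The first two moments of this score do not depend on $Q$. ∎

### A.6 Proof of Theorem 3.7

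A joint law of $(X,S)$ is calibrated if and only if $\mathbb E[h(S)V(X,S)]=0$ for all continuous $h$. These conditions are linear and weakly closed, so each $\mathcal L(P_g)$ is convex and compact.

**(1) implies (3).** Use the common law of the score on both sides.

**(3) implies (2).** Apply the minimax theorem to $\int h\,d(\mu_A-\mu_D)$, with $(\mu_A,\mu_D)\in\mathcal L(P_A)\times\mathcal L(P_D)$ and $h$ continuous and nondecreasing. It gives one pair with $\int h\,d\mu_D\ge\int h\,d\mu_A$ for all such $h$. The quantile functions of this pair satisfy $s_D(i)\ge s_A(i)$ for $i\in(0,1)$.

Take calibrated scores with these laws. Let $I$ be uniform on $(0,1)$, and let $Q_{g,i}$ be the law of $X$ given $G=g$ and $S=s_g(i)$. Then $\int Q_{g,i}\,di=P_g$, and $T(Q_{g,i})=s_g(i)$ for almost every $i$.

**(2) implies (1).** We dilute each stratum with the whole population until the two groups tie. Let $\rho$ be the law of $I$, let $\Delta=T(P_A)-T(P_D)$, and put

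$$Q^\alpha_{g,i}=(1-\alpha)P_g+\alpha Q_{g,i},\qquad \varphi_i(\alpha)=T(Q^\alpha_{D,i})-T(Q^\alpha_{A,i}).$$

The function $\varphi_i$ is continuous, with $\varphi_i(0)=-\Delta$ and $\varphi_i(1)\ge0$. Let $\alpha_i$ be its first zero. This is measurable in $i$, because $\alpha_i\le a$ exactly when $\max_{[0,a]}\varphi_i\ge0$.

By (2.1), $|T(Q_{g,i}^\alpha)-T(P_g)|\le\alpha/m_-$, so $\alpha_i\ge m_-\Delta/2$. Hence $\Lambda=\int\alpha_i^{-1}\rho(di)$ lies in $[1,\infty)$.

With probability $1/\Lambda$ set $I'=I$. Otherwise draw $I'$ independently from the law proportional to $(\alpha_i^{-1}-1)\rho(di)$. In group $g$, the joint law of $(I',X)$ is

$$\frac{\rho(di)}\Lambda\Big[Q_{g,i}+(\alpha_i^{-1}-1)P_g\Big](dx)=\frac{\rho(di)}{\Lambda\alpha_i}\,Q^{\alpha_i}_{g,i}(dx).$$

So $I'$ is a matched stratification whose strata have the same rate in both groups. Let $S$ be that rate. Then $\mathbb E[V(X,S)\mid I',G]=0$, so $S$ is calibrated. It is independent of $G$, so it is fair by Proposition 2.4. ∎

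## B Proofs of the price results

Write $m(t,z;s)=-\partial_sV(t,z;s)$. Since $V(t,z;t)=0$, we have

$$V(t,z;s)=(t-s)W(t,z;s),\qquad W(t,z;s)=\int_0^1m(t,z;s+\theta(t-s))\,d\theta.\tag{B.1}$$

The function $W$ is smooth, $W\ge m_-$, and $W(t,z;t)=m(t,z;t)=1/r(t,z)$.

### B.1 A first-order identity

**Lemma B.1.** *For every smooth $h$ on $\bar J$ there is a constant $C_h$ such that every calibrated score, on any population, satisfies*

$$\Big|\mathbb E[h(t)-h(S)]-\mathbb E\big[h'(t)(r-\bar r(t))V(X,S)\big]\Big|\le C_hL(S).$$

*Proof.* Abbreviate $V=V(X,S)$. By (B.1), $|t-S|\le|V|/m_-$ and $t-S=rV+O(V^2)$. Taylor's theorem gives $h(t)-h(S)=h'(t)rV+O(V^2)$.

Next, $h'\bar r$ is Lipschitz, so $h'(t)\bar r(t)V=h'(S)\bar r(S)V+O(V^2)$. The first term on the right has mean zero by calibration. Subtract the two expansions and take expectations. ∎

### B.2 Proof of Theorem 3.9

Put $\Gamma=\Phi-\Psi$ and $K=\int_J\Gamma^2/(\bar pv)$. If $K=0$, take $S=t$. Assume from now on that $K>0$.

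**Lower bound.** For a score with the required law, integration by parts gives $\mathbb E[h(t)-h(S)]=\varepsilon\int h'\Gamma$. Take $h'=\Gamma/(\bar pv)$. Under $P$, the variable $h'(t)(r-\bar r(t))$ has second moment $K$. Lemma B.1 and Cauchy–Schwarz give

$$\varepsilon K\le\sqrt{(1+O(\varepsilon))KL}+C_hL.\tag{B.2}$$

If $L\le K\varepsilon^2$, the last term is $O(\varepsilon^2)$. So in every case $L\ge(1-O(\varepsilon))K\varepsilon^2$.

**Construction.** Exact calibration is a differential equation whose highest derivative has a small coefficient, so a direct perturbation argument loses derivatives. We avoid this by prescribing the quantity that is differentiated, and adding a little noise to meet the prescription. The device is in the spirit of prescribing the energy in convex integration [4].

*Step 1: threshold scores.* Give each individual an independent uniform sign $\omega\in\{\pm1\}$. Let $\langle\cdot\rangle$ denote integration over $\nu(dz)$ and averaging over $\omega$, and put $p_\varepsilon=(1+\varepsilon\psi)p$.

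Suppose each map $s\mapsto\tau(s,z,\omega)$ is an increasing $C^1$ bijection of $\bar J$. Define $S$ by $\tau(S,z,\omega)=t$. For bounded measurable $f$, a change of variables gives

$$\mathbb Ef(t,z,S)=\int_J\big\langle f(\tau,z,s)\,p_\varepsilon(\tau,z)\,\partial_s\tau\big\rangle\,ds.\tag{B.3}$$

Define three functions of $s$:

$$M=\Big\langle\int_s^\tau m(t,z;s)\,p_\varepsilon\,dt\Big\rangle,\qquad N=\Big\langle\int_s^\tau p_\varepsilon\,dt\Big\rangle,\qquad H=\Big\langle\int_s^\tau V(t,z;s)\,p_\varepsilon\,dt\Big\rangle.$$

Then $\Pr(S\le s)=F+\varepsilon\Psi+N$. Since $V(s,z;s)=0$, differentiation gives

$$H'+M=\big\langle V(\tau,z;s)\,p_\varepsilon(\tau,z)\,\partial_s\tau\big\rangle.$$

By (B.3), the score is calibrated and has the required law provided that

$$H'+M=0,\qquad N=\varepsilon\Gamma.\tag{B.4}$$

*Step 2: three parameters for each score value.* Let $w(s)=(s-t_0)(t_1-s)$. For $y\in\mathbb R^3$ set

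$$\tau=s+\varepsilon w(s)U,\qquad U=r(s,z)\big[y_1+y_2\,(r(s,z)-\bar r(s))+y_3\,\omega\big].$$

For bounded $y$ and small $|\varepsilon|$, the points $s_\theta=s+\theta\varepsilon wU$, $0\le\theta\le1$, lie in $\bar J$. Substituting $t=s_\theta$ and using (B.1), we get $M=\varepsilon w\tilde M$, $N=\varepsilon w\tilde N$ and $H=\varepsilon^2w^2\tilde H$, where

$$\begin{aligned}
\tilde M&=\Big\langle U\int_0^1m(s_\theta,z;s)\,p_\varepsilon(s_\theta,z)\,d\theta\Big\rangle,\\
\tilde N&=\Big\langle U\int_0^1p_\varepsilon(s_\theta,z)\,d\theta\Big\rangle,\\
\tilde H&=\Big\langle U^2\int_0^1\theta\,W(s_\theta,z;s)\,p_\varepsilon(s_\theta,z)\,d\theta\Big\rangle.
\end{aligned}$$

These are smooth functions of $(s,y,\varepsilon)$, including at $\varepsilon=0$ and at the endpoints of $\bar J$. At $\varepsilon=0$ they equal

$$\begin{aligned}
\tilde M&=\bar p\,y_1,\\
\tilde N&=\bar p\,(\bar ry_1+vy_2),\\
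\tilde H&=\tfrac12\bar p\,\Big(\mathbb E\big[r\,(y_1+y_2(r-\bar r))^2\mid t=s\big]+\bar ry_3^2\Big).
\end{aligned}\tag{B.5}$$

*Step 3: an algebraic system.* Fix $\zeta>0$ and put

$$y^0(s)=\Big(0,\ \frac{\Gamma}{w\bar pv},\ \zeta\Big),\qquad\chi(s)=\tilde H(s,y^0(s),0).$$

Both are smooth on $\bar J$, because $\Gamma$ vanishes at the endpoints. For each $s$, consider the following equations in $y$:

$$\tilde M=-\varepsilon(2w'\chi+w\chi'),\qquad\tilde N=\Gamma/w,\qquad\tilde H=\chi.\tag{B.6}$$

Write them as $\mathcal G(s,y,\varepsilon)=0$. By (B.5), $y^0(s)$ is a solution at $\varepsilon=0$. The Jacobian $D(s)=\partial_y\mathcal G(s,y^0(s),0)$ is triangular with diagonal $(\bar p,\ \bar pv,\ \bar p\bar r\zeta)$, so its inverse is bounded on $\bar J$.

For small $\varepsilon$, the map $y\mapsto y-D(s)^{-1}\mathcal G(s,y,\varepsilon)$ is therefore a contraction of a ball around $y^0(s)$, with radius and contraction constant independent of $s$. Its fixed point $y^\varepsilon(s)$ solves (B.6) and is $C^1$ in $s$. Uniformly in $s$,

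$$y^\varepsilon-y^0=O(\varepsilon),\qquad\partial_sy^\varepsilon=-(\partial_y\mathcal G)^{-1}\partial_s\mathcal G=O(1).$$

With $y=y^\varepsilon(s)$ we have $\partial_s\tau=1+O(\varepsilon)>0$, and $\tau$ fixes both endpoints. So Step 1 applies. By (B.6),

$$N=\varepsilon\Gamma,\qquad H=\varepsilon^2w^2\chi,\qquad M=-\varepsilon^2(w^2\chi)'.$$

Thus (B.4) holds exactly.

*Step 4: the loss.* By (B.1), $V(\tau,z;s)=\varepsilon wU/r(s,z)+O(\varepsilon^2)$. Then (B.3) gives

$$L=\varepsilon^2\int_Jw^2\bar p\,\big((y_2^0)^2v+\zeta^2\big)\,ds+O(\varepsilon^3)=\varepsilon^2\Big(K+\zeta^2\int_Jw^2\bar p\,ds\Big)+O(\varepsilon^3),$$

where the implied constants may depend on $\zeta$. Divide by $\varepsilon^2$, let $\varepsilon\to0$, and then let $\zeta\to0$. ∎

### B.3 Proof of Theorem 3.10

Case 1 is Theorem 3.2. For the other cases, let $h_g$ be smooth functions with $\sum_g\lambda_gh_g=0$. A fair score has $\mathbb Eh_G(S)=0$. Integration by parts therefore gives

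$$\mathbb E[h_G(t)-h_G(S)]=-\varepsilon\sum_g\lambda_g\int_Jh_g'\Psi_g\,ds.\tag{B.7}$$

We take $h_g(t_0)=0$ below. Both choices of $h_g'$ are then admissible, because $\sum_g\lambda_g\Psi_g=0$.

**Case 3.** For the upper bound, apply Theorem 3.9 with $\Phi=0$ in every group. For the lower bound, take $h_g'=\Psi_g/(\bar pv)$ in (B.7). Apply Lemma B.1 in each group, and then Cauchy–Schwarz over the whole population. This gives (B.2) with $K=\sum_g\lambda_g\int_J\Psi_g^2/(\bar pv)$, so $L\ge(1-O(\varepsilon))K\varepsilon^2$.

**Case 2.** Here $r=\bar r(t)$, so the first-order term in Lemma B.1 vanishes. Taking $h_g'=\Psi_g$ in (B.7) gives

$$\varepsilon\sum_g\lambda_g\int_J\Psi_g^2\,ds\le CL.$$

Hence $\Pi(\varepsilon)/\varepsilon$ is bounded below by a positive constant.

The populations are affine in $\varepsilon$. Calibration, equality of the score laws and the loss are all linear in the joint laws of $(X,S)$ within the groups. Mixing these laws shows that $\Pi$ is convex. We have $\Pi(0)=0$, using $S=t$. By Theorem 3.5, $\Pi(\varepsilon_0)\le1$ for some $\varepsilon_0>0$. So $\Pi(\varepsilon)/\varepsilon$ is nondecreasing and at most $1/\varepsilon_0$ on $(0,\varepsilon_0]$, and it has a positive finite limit at zero. ∎

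## C Proofs for Sections 3.4 and 4

### C.1 Proof of Theorem 3.12

**Necessity.** Fix a group. Let $a_g$ be its chosen action, and let $\theta=\mathrm{Cov}(X,S)$ at that action. With $\delta=B_g(a-a_g)$, the Gaussian likelihood ratio gives

$$\mathbb E_aS=\mathbb E_{a_g}\Big[S\exp\big(\delta^\top(X-\mathbb E_{a_g}X)-|\delta|^2/2\big)\Big].$$

Since $S$ is square integrable, this is differentiable at $a_g$ with gradient $B_g^\top\theta$. Optimality gives $a_g=C_g^{-1}B_g^\top\theta$, so $\mathbb EY=y_g+u_g^\top\theta$.

The residual $Y-\gamma_g^\top X$ is independent of $S$. Calibration therefore gives $q=\mathrm{Cov}(S,Y)=\gamma_g^\top\theta$. Bessel's inequality gives $|\theta|^2\le q$. Hence

$$\theta=\frac{q\,\gamma_g}{|\gamma_g|^2}+\theta_\perp,\qquad\theta_\perp\perp\gamma_g,\qquad|\theta_\perp|^2\le q-\frac{q^2}{|\gamma_g|^2}.\tag{C.1}$$

This forces $q\le|\gamma_g|^2$. The range of $y_g+u_g^\top\theta$ over (C.1) is exactly the stated interval. The common mean of $Y$ under a fair score thus lies in every interval.

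**Sufficiency.** Let $\pi$ be a common point. Choose $\theta_g$ satisfying (C.1) with $y_g+u_g^\top\theta_g=\pi$, and put $a_g=C_g^{-1}B_g^\top\theta_g$. With $\xi$ an independent standard normal variable, set

$$S=\pi+\theta_g^\top(X-x_g-B_ga_g)+\sqrt{q-|\theta_g|^2}\;\xi.$$

The unique best response is $a_g$. At that action $(S,Y)$ is Gaussian, both means equal $\pi$, and $\mathrm{Var}(S)=\mathrm{Cov}(S,Y)=q$. This law is the same in every group and satisfies $\mathbb E[Y\mid S]=S$. ∎

### C.2 Proof of Theorem 4.1

Scoring rules form a compact convex set in the weak topology. The map $\bar Z$ is affine in each argument and continuous in $\kappa$, and $\|Z\|^2\le3k$. The effects are uniformly Lipschitz in $s$, so the objective of Algorithm 1 is jointly continuous in $(R,\kappa)$ and has a measurable minimizer.

Suppose every $e$ in the convex hull of $\mathcal E$ has a rule with $\bar Z(\kappa,e)=0$. The minimax theorem gives $\min_\kappa\sup_e\langle R,\bar Z(\kappa,e)\rangle\le0$ for every $R$. Hence

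$$\mathbb E\|R_n\|^2\le\mathbb E\|R_{n-1}\|^2+3k,$$

and the bound follows from Jensen's inequality.

Conversely, suppose a finite mixture $\bar e$ of members of $\mathcal E$ has no fair calibrated score. By compactness, $c_0=\min_\kappa\|\bar Z(\kappa,\bar e)\|>0$. Let the adversary draw each $e_n$ independently according to the mixture weights, and let $\bar\kappa_n$ be the average of the first $n$ rules. Then $R_n-n\bar Z(\bar\kappa_n,\bar e)$ is a martingale with second moment at most $3kn$. Therefore $\mathbb E\|R_n\|/n\ge c_0-\sqrt{3k/n}$. ∎
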